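# Delay-Adaptive Step-sizes with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed asynchronous stochastic gradient descent (DASGD) is often protected against stale gradients by a step-size computed from two numbers: the current iteration and the timestamp of the arriving gradient. The rule of Ren et al. (2020) is of this kind, and it does not use the number $K$ of workers. We ask how fast such rules can be, and what they would gain by remembering the past. We give three answers. First, a stable rule with $M$ internal states can attain the rate $\varphi(K)/N$ on smooth problems, for all $K$ at once, exactly when $\sum_K 1/\varphi(K)\le M$, up to absolute constants. Thus $K\log^{1+\eta}K$ needs no memory, whereas no finite memory attains $K\log K$. Second, if the timestamps are only known to tend to infinity, every finite-state rule fails on a scalar quadratic, while a memory that grows arbitrarily slowly is enough. Third, every stable memoryless rule, even one tuned to $K$, is $\Omega(\sqrt K)$ times slower on some cluster than that cluster's fastest worker running alone.

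## 1 Introduction

When many computing nodes perform stochastic gradient descent without waiting for one another, the gradient applied at iteration $n$ has usually been computed at an earlier iteration $s(n)$. This happens both in master-slave and in shared-memory systems. In volunteer grids, neither the delay nor the number of participating workers is known in advance.

A popular remedy is to shorten the step when the gradient is old. For example, Ren et al. (2020) propose

$$\alpha_{n+1}=\frac{1}{n\log n\log\log n+n^{c\log n/\log s(n)}},\qquad 0<c<1. \tag{1}$$

This rule has two attractive features. It depends only on $n$ and $s(n)$, and we call any such rule a *timestamp rule*. It is also the same for every number of workers. However, its first $N$ steps sum to only $O(\log\log\log N)$. How much speed must be given up to keep both features? How much memory is needed to recover that speed?

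### Related Work and Our Contributions

Timestamp rules appear in (Sra et al. 2015), (Zhang et al. 2016) and (Hannah and Yin 2018). Rule (1) builds on the delay-agnostic steps of (Zhou et al. 2022). For smooth nonconvex problems with noise variance $\sigma^2$, the timestamp rules of (Koloskova, Stich, and Jaggi 2022) and (Mishchenko et al. 2022) reach squared gradient norm $\varepsilon$ in $O(K/\varepsilon+\sigma^2/\varepsilon^2)$ iterations. Recently, (Zhu and Wu 2027) matched these guarantees with a constant step-size. All three results tune the step-size to the number of workers.

Other methods use more than the timestamp. They inspect the iterates (Cohen et al. 2021), past step-sizes (Wu et al. 2022), or the history of accepted gradients (Attia, Gaash, and Koren 2024). The time-optimal methods of (Tyurin and Richtárik 2023) and (Maranjyan, Tyurin, and Richtárik 2025) are of the last type, since their iteration counter does not advance on a discarded gradient.

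The closest negative result is in (Wu et al. 2022), where the particular rule $c/(n-s(n)+b)$ is shown to diverge. We know of no earlier lower bound specific to the whole class of timestamp rules, or to rules with limited memory. Our contributions are as follows.

1. We characterize, up to absolute constants, the dependence on $K$ attainable with $M$ states (Theorem 4.6). The condition resembles Kraft's inequality for code lengths. For timestamp rules, the optimal dependence on $K$ can be had with no loss in the noise term (Proposition 4.1).
2. We show that convergence under all delay sequences with $s(n)\to\infty$ is possible exactly when the memory is unbounded (Theorem 5.1).
3. We prove a polynomial loss in wall-clock time for every stable timestamp rule (Theorem 6.1).

Several of our tools are borrowed. Our rules discard gradients from earlier cycles, as the truncation algorithm of (Ren et al. 2020) does. We choose cycle lengths in the spirit of universal restart sequences (Luby, Sinclair, and Zuckerman 1993). Building a hard objective by interpolating between prescribed iterates follows (Cartis, Gould, and Toint 2010). Joining two inputs at a time when an automaton is in the same state is classical, as is the accompanying use of Ramsey's theorem (Büchi 1962).

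## 2 Problem Setup

We minimize $f(x)=\mathbb E[F(x;\omega)]$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$ with the DASGD iteration

$$X_n=\mathrm{Proj}_{\mathcal X}(Y_n),\qquad Y_{n+1}=Y_n-\alpha_{n+1}\nabla F(X_{s(n)};\omega_{n+1}),$$

where $0\le s(n)\le n$. Outside Section 5 we take $\mathcal X=\mathbb R^d$, so that $X_n=Y_n$. The *delay* at iteration $n$ is $n-s(n)$. The *mass* of a set of iterations is the sum of their step-sizes, and $t_N=\sum_{n<N}\alpha_{n+1}$.

### Assumptions

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(X_0)-\inf f$ is finite.

**Assumption 2.** The samples $\omega_n$ are i.i.d., and $\nabla F(x;\omega)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$. The *schedule* $s(\cdot)$ is deterministic.

We call $s$ a *$K$-worker schedule* if at most $K$ gradients are ever in progress:

$$\#\{n:\ s(n)\le m\le n\}\le K\quad\text{for every }m.$$

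Delays may be unbounded, and several workers may read the same iterate, as in shared memory. This covers both architectures of (Ren et al. 2020).

### Step-size Rules

**Definition 1.** An *$M$-state rule* has a set of $M$ states, an initial state $q_0$, and two maps $a$ and $\delta$ that determine

$$\alpha_{n+1}=a(n,s(n),q_n),\qquad q_{n+1}=\delta(n,s(n),q_n).$$

The map $a$ is nonnegative and bounded. The maps are otherwise arbitrary and may depend on $L$. A timestamp rule is a one-state rule, written $a(n,s)$.

A *profile* is a nondecreasing function $\varphi$ on the positive integers with $\varphi(K)\ge K$. The last condition costs only a constant factor. If the workers always read together, $N$ iterations contain only about $N/K$ sequential queries, and the lower bound of (Carmon et al. 2020) applies.

**Definition 2.** Consider noiseless runs on objectives satisfying Assumption 1.

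1. A rule is *stable on $K$ workers* if $\sup_n f(X_n)<\infty$ for every objective, initial point and $K$-worker schedule. It is *stable* if this holds for every $K$.
2. A rule has *cost $\varphi$* if, for all $K,N\ge1$ and every objective, initial point and $K$-worker schedule,
$$\min_{n\le N}\|\nabla f(X_n)\|^2\le \frac{L\Delta\,\varphi(K)}{N}.$$

## 3 Adapting Step-size to an Unknown Number of Workers

We will cut time into intervals, called *frames*, and use a gradient only if it was read in the frame in which it arrives. Long frames waste time when $K$ is small, and short frames may receive nothing usable when $K$ is large. We therefore mix frames of all lengths.

### Results on Schedules and Frames

**Lemma 3.1.** *A schedule whose delays are all less than $K$ is a $K$-worker schedule. In any $K$-worker schedule, at most $K-1$ iterations $n\ge u$ have $s(n)<u$.*

*Proof.* If the delays are less than $K$, then $s(n)\le m\le n$ forces $m\le n<m+K$. The second claim is trivial for $u=0$. For $u\ge 1$, each iteration in question satisfies $s(n)\le u-1\le n$, and so does the additional iteration $n=u-1$. □

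For a profile $\varphi$ and a *level* $k\ge0$, put $p_k=2^k/\varphi(2^k)\in(0,1]$. Since $\varphi$ is nondecreasing,

$$\sum_{k\ge0}p_k\le2\sum_{K\ge1}\frac1{\varphi(K)}. \tag{2}$$

**Lemma 3.2.** *Let $G$ be a set of levels with $\sum_{k\in G}p_k\le5$, and let $B\ge1$ be an integer. The nonnegative integers can be partitioned into frames of length at least $B$ with the following property. Whenever $\lfloor\log_2K\rfloor\in G$, the interval $[0,N)$ contains at least*

$$\left\lfloor \frac{N}{21\max\{\varphi(K),B\}}\right\rfloor$$

*frames of length at least $2K$.*

*Proof.* For each $j\ge1$, create a frame of length $B$ with key $jB$. For each $j\ge1$ and each $k\in G$ with $2^{k+2}>B$, create a frame of length $2^{k+2}$ with key $j\varphi(2^k)$. The frames with key at most $T$ have total length at most

$$T+4T\sum_{k\in G}p_k\le21T.$$

Lay the frames out in increasing order of key. Those with key at most $N/21$ then lie in $[0,N)$.

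For $k=\lfloor\log_2K\rfloor$ we have $2^{k+2}>2K$ and $\varphi(2^k)\le\varphi(K)$. If $2^{k+2}>B$, count the frames of level $k$. Otherwise count those of length $B$. □

### Two Step-size Proposals

**A timestamp rule.** Suppose $\sum_K1/\varphi(K)\le1$. By (2), Lemma 3.2 applies to the set of all levels. With $I(n)$ the frame containing $n$, set

$$\alpha_{n+1}=\begin{cases}\dfrac1{4L|I(n)|}&\text{if }s(n)\in I(n),\\[2mm]0&\text{otherwise.}\end{cases} \tag{3}$$

**A rule with $M\ge2$ states.** Memory lets us run several partitions at once. Suppose $\sum_K1/\varphi(K)\le M$, and assign level $k$ to group $\lfloor\frac14\sum_{j<k}p_j\rfloor$. By (2), $\sum_{j<k}p_j<2M\le4(M-1)$, so $M-1$ groups suffice. The $p_k$ in each group sum to at most $5$. Apply Lemma 3.2 with $B=1$ to each group, obtaining $M-1$ partitions.

Let $z_n$ be the last iteration before $n$ with a nonzero step, with $z_n=-1$ if there is none. Call a frame containing $n$ *unused* if its left endpoint exceeds $z_n$. Set

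$$\alpha_{n+1}=\begin{cases}1/L&\text{if }s(n)\text{ lies in an unused frame containing }n,\\0&\text{otherwise.}\end{cases} \tag{4}$$

The rule need not store $z_n$. Among the $M-1$ frames containing $n$, the unused ones are those with the latest left endpoints. They are therefore determined by $n$ and their number $q_n\in\{0,\dots,M-1\}$.

The unused frames at time $n+1$ are those starting at $n+1$, together with the continuing unused frames if no step was taken at $n$. Hence $q_{n+1}$ is a function of $(n,s(n),q_n)$, and (4) is an $M$-state rule.

## 4 Convergence Analysis

### Guarantees for the Two Rules

**Proposition 4.1.** *Let $\varphi$ be a profile with $\sum_K1/\varphi(K)\le M$.*

1. *There is a stable $M$-state rule with cost $1344\,\varphi$.*
2. *Let $M=1$ and $\Delta,\varepsilon>0$, and use (3) with $B=\max\{1,\lceil2\sigma^2/\varepsilon\rceil\}$. For every $K$ and every $K$-worker schedule,*
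$$\frac1{t_N}\sum_{n<N}\alpha_{n+1}\mathbb E\|\nabla f(X_{s(n)})\|^2\le\varepsilon\quad\text{once}\quad N\ge21\max\{\varphi(K),B\}\left\lceil\frac{64L\Delta}{\varepsilon}\right\rceil.$$

*Proof.* We begin with (3), and write $g_n=\nabla f(X_{s(n)})$. Consider a frame, or an initial part of one, in which $m$ gradients are accepted with step-size $\alpha$. Then $L\alpha m\le1/4$ and $L\alpha\le1/4$. Let $\Gamma$ be the sum of $\mathbb E\|g_n\|^2$ over these $m$ iterations.

For each of them, smoothness and the inequality $-\langle h,g\rangle\le-\frac12\|g\|^2+\frac12\|g-h\|^2$ give

$$\mathbb E[f(X_{n+1})-f(X_n)]\le-\frac\alpha2\mathbb E\|g_n\|^2+\frac{\alpha L^2}2\mathbb E\|X_n-X_{s(n)}\|^2+\frac{L\alpha^2}2\big(\mathbb E\|g_n\|^2+\sigma^2\big).$$

Because $s(n)$ lies in the same frame and the noise terms are orthogonal,

$$\mathbb E\|X_n-X_{s(n)}\|^2\le2\alpha^2m(\Gamma+\sigma^2).$$

The total expected change in $f$ is therefore at most

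$$-\alpha\Gamma\Big(\tfrac12-(L\alpha m)^2-\tfrac{L\alpha}2\Big)+L\alpha^2m\sigma^2\Big(L\alpha m+\tfrac12\Big)\le-\frac{\alpha\Gamma}4+L\alpha^2m\sigma^2 .$$

Summing over frames and using $\alpha\le1/(4LB)$, we obtain

$$\sum_{n<N}\alpha_{n+1}\mathbb E\|g_n\|^2\le4\big(f(X_0)-\mathbb Ef(X_N)\big)+\frac{\sigma^2t_N}{B}. \tag{5}$$

By Lemma 3.1, a frame of length at least $2K$ has mass at least $1/(8L)$. If $[0,N)$ contains $J\ge1$ such frames, the weighted average in part 2 is at most $32L\Delta/J+\sigma^2/B$. Lemma 3.2 now proves part 2.

For part 1 with $M=1$, take $\sigma=0$ and $B=1$. Inequality (5) gives $f(X_N)\le f(X_0)$, so the rule is stable. If $N\ge21\varphi(K)$, then $J\ge N/(42\varphi(K))$, which gives the stated cost. For smaller $N$, use $\|\nabla f(X_0)\|^2\le2L\Delta$.

For $M\ge2$, use (4). A step is taken only if $s(n)>z_n$, in which case $X_{s(n)}=X_n$. Every step is thus an exact gradient step and lowers $f$ by at least $\|\nabla f(X_n)\|^2/(2L)$. In particular, the rule is stable.

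By Lemma 3.1, a frame $I$ of length at least $K$ contains some $n$ with $s(n)\in I$. Either a step has already been taken in $I$, or one is taken at $n$. So $J$ disjoint frames of this length contain at least $J$ steps, and $\min_{n\le N}\|\nabla f(X_n)\|^2\le2L\Delta/J$. We conclude as before. □

### Two Hard Objectives

We now turn to lower bounds. Replacing $f$ by $f/L$ and $\alpha$ by $L\alpha$, we take $L=1$ in the rest of this section. The step-sizes depend only on the schedule, so we may choose the objective after seeing them.

The first objective shows that a fast rule must accumulate mass.

**Lemma 4.2.** *For any schedule, nonnegative step-sizes and $N$, there are a convex $1$-smooth $f$ on $\mathbb R$ and an initial point with $\Delta=t_N+\frac12$ and $f'(X_n)=1$ for all $n\le N$. Consequently, a rule with cost $\varphi$ satisfies $t_N\ge N/\varphi(K)-\frac12$ on every $K$-worker schedule.*

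*Proof.* Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\frac12$ otherwise. Start at $X_0=t_N+1$. □

The second objective shows that a stable rule cannot accumulate much mass between two iterates that are read. The idea is to make $f$ slope downward at every iterate that is read, and climb in between.

For a schedule with bounded delays, list the values taken by $s$ as $0=r_0<r_1<\cdots$, and call them *read times*. Call $[r_i,r_{i+1})$ the $i$-th *gap*, and let $S_i$ be its mass.

**Lemma 4.3.** *Fix a schedule with bounded delays and bounded nonnegative step-sizes. Suppose that $f(X_n)$ is bounded in every noiseless run on every nonnegative $1$-smooth $f:\mathbb R\to\mathbb R$. Then, as $N\to\infty$,*

$$\sum_{i:\,r_i<N}S_i^2\le96\,t_N+O(1).$$

*Proof.* Let the delays be at most $D$. Each gap has length at most $D+1$, so $S_i\le Z$ for some constant $Z>0$. Put $\kappa=1+Z/4$. Choose $\theta>0$ so small that, with $\eta=2Z\kappa\theta$,

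$$\kappa\theta\le\tfrac18,\qquad4Z\kappa^2\theta\le1,\qquad\tfrac12\le(1-\eta)^D\le(1+\eta)^D\le2 .$$

These conditions also give $\eta\le\frac12$ and $4Z\theta\le1$.

*Heights and slopes.* We define heights $H_i$ and slopes $g_i=\sqrt{\theta H_i}$ recursively, starting from $H_0=1$. Write $s(n)=r_{j(n)}$. If $n$ lies in gap $i$, then $i-D\le j(n)\le i$. Put

$$\ell_i=\sum_{r_i\le n<r_{i+1}}\alpha_{n+1}g_{j(n)},\qquad H_{i+1}=H_i-g_i\ell_i+\frac{\ell_i^2}8 .$$

With $v_i=\ell_i/g_i$ and $w_i=v_i^2/8-v_i$, this reads $H_{i+1}=H_i(1+\theta w_i)$.

We claim that the heights stay positive and that $S_i/2\le v_i\le2S_i$. If this bound holds at index $j$, then $|w_j|\le\kappa v_j\le2Z\kappa$. Hence $H_{j+1}>0$ and

$$\left|\frac{g_{j+1}}{g_j}-1\right|\le\theta|w_j|\le\eta,\qquad|g_{j+1}-g_j|\le\frac{\ell_j}8. \tag{6}$$

If the bound holds for all $j<i$, then (6) shows that every slope appearing in $\ell_i$ is within a factor $2$ of $g_i$. This proves the claim by induction.

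*The objective.* Let $x_i=\sum_{j<i}\ell_j$. Set $f(x)=1-g_0x$ for $x\le0$. If $\ell_i=0$, the height and slope do not change. If $\ell_i>0$, let $c_i=(g_{i+1}-g_i)/\ell_i$ and continue $f$ by

$$f'(x_i+u)=-g_i-c_iu+\big(\tfrac12+2c_i\big)\min\{u,\ell_i-u\},\qquad0\le u\le\ell_i .$$

By (6), $|c_i|\le1/8$, so $f'$ is continuous and $1$-Lipschitz. Its integral over this interval is $-g_i\ell_i+\ell_i^2/8$. Therefore $f(x_i)=H_i$ and $f'(x_i)=-g_i$. On the same interval $f'\ge-2g_i$, so

$$f\ge H_i-2g_i\ell_i\ge H_i(1-4Z\theta)\ge0.$$

By induction, DASGD started at $0$ satisfies $X_{r_i}=x_i$.

*Growth.* We have $w_i\ge S_i^2/32-2S_i$ and $\theta^2w_i^2\le4Z\kappa^2\theta^2S_i\le\theta S_i$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\log H_I\ge\frac\theta{32}\sum_{i<I}\big(S_i^2-96S_i\big).$$

Suppose these sums are unbounded above. Then $H_i$ and $g_i$ are unbounded, and (6) gives $x_i\to\infty$. Thus $f$ is defined on all of $\mathbb R$ and $f(X_n)$ is unbounded, contrary to the hypothesis. The sums are therefore bounded above, and the lemma follows from $\sum_{r_i<N}S_i\le t_N+Z$. □

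### Lower Bound for Timestamp Rules

For timestamp rules the obstruction already appears on convex functions of one variable. It thus lies within the variationally coherent class for which (1) was designed.

**Proposition 4.4.** *If a timestamp rule is stable and has cost $\varphi$, then $\sum_K1/\varphi(K)\le16$. This remains true if both properties are required only for convex objectives on $\mathbb R$.*

*Proof.* Suppose $\sum_{k\le K}1/\varphi(k)>S>16$ for some $K$ and $S$. Let

$$\beta(m)=\sum_{\tau=0}^{K-1}a(m+\tau,m). \tag{7}$$

Applying Lemma 4.2 to the schedules $s(n)=\max\{0,n-\tau\}$ gives $\liminf_N\frac1N\sum_{m<N}\beta(m)>S$. As $\beta$ is bounded, the set of $m$ with $\beta(m)\ge S$ has positive lower density. We can therefore choose disjoint *heavy blocks* $[m,m+K)$ with $\beta(m)\ge S$ greedily, so that $[0,N)$ contains $h(N)\ge\rho N$ of them for some $\rho>0$ and all large $N$.

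Fix $K'\ge K$. Cut each remaining stretch into blocks of length $K'$ and at most one shorter block. Let $s(n)$ be the left endpoint of the block containing $n$. This is a $K'$-worker schedule. If $N$ is a block boundary, at most $h(N)+1+N/K'$ blocks in $[0,N)$ are not heavy.

On $f(x)=\lambda x^2/2$ with $X_0=1$, we have $X_N=\prod_i(1-\lambda S_i)$, where $S_i$ are the masses of the blocks in $[0,N)$. Let $\mu$ be the arcsine law on $[0,1]$. We use the classical identity

$$\int\log|\lambda-z|\,d\mu(\lambda)=-\log4\qquad(0\le z\le1)$$

(Ransford 1995). It gives $\int\log|1-\lambda S_i|\,d\mu\ge\log(\max\{S_i,1\}/4)$, where for $S_i\le1$ we use $1-\lambda S_i\ge1-\lambda$. Hence

$$\int\log|X_N|\,d\mu\ge h(N)\log\frac S{16}-\Big(1+\frac N{K'}\Big)\log4 .$$

For $K'$ large, the right side is eventually at least $cN$ with $c>0$. Also $\frac1N\log|X_N|\le\sup a$. By the reverse Fatou lemma, $\limsup_N\frac1N\log|X_N|>0$ for some $\lambda\in(0,1]$, which contradicts stability. □

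### Extending to Rules with Memory

A rule with memory might notice the blocks used above and protect itself. Instead, we will join pieces of different schedules at times when the rule cannot tell them apart. Define the reference schedules

$$s_k(n)=\max\big\{0,\ 2^k(\lfloor n/2^k\rfloor-4)\big\},\qquad k\ge0 .$$

The schedule $s_k$ reads only at multiples of $2^k$ and has delays less than $5\cdot2^k$. Let $q_n^{(k)}$ and $t_N^{(k)}$ be the states and cumulative masses of the rule on $s_k$.

**Proposition 4.5.** *If an $M$-state rule is stable on $5\cdot2^R$ workers, then $\Lambda_N=\sum_{k=0}^R2^kt_N^{(k)}$ satisfies*

$$\limsup_{N\to\infty}\frac{\Lambda_N}N\le2496\,M.$$

*Proof. Step 1: joining pieces.* At each time $m\ge1$, group the levels $0,\dots,R$ by their state $q_m^{(k)}$. Let $\pi_m$ send each level to the next larger level of its group, and send the largest to the smallest. This is a permutation, and $\pi_m(k)\le k$ for at most $M$ levels.

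For $0\le k\le R$ and an integer $u>-2^{k+1}$, the *piece* $(k,u)$ consists of the nonnegative iterations in $[u,u+2^{k+1})$. Its *first half* consists of those in $[u,u+2^k)$. Its successor is the piece $(\pi_m(k),m)$, where $m=u+2^{k+1}$.

Every piece with $u\ge1$ has exactly one predecessor, and the finitely many pieces with $u\le0$ have none. The pieces therefore split into finitely many infinite *chains*, each of which tiles the nonnegative integers.

A chain defines a schedule by following $s_k$ on its pieces of level $k$. Consecutive pieces have equal reference states at their common boundary. By induction, the rule takes the same states and steps on each piece as it does on the corresponding reference schedule. All delays are less than $5\cdot2^R$, so Lemma 4.3 applies to every chain.

*Step 2: counting gaps.* Divide each chain into *runs*, meaning maximal sequences of consecutive pieces with strictly increasing levels. Over all chains together, at most $M$ runs start at each time $m\ge1$. So at most $MN+O(1)$ runs start before time $N$.

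We claim that the first halves of the pieces in one run are covered by at most $13$ gaps of its chain. Let the run start at $u$, end just before $v$, and have last level $k^*$. Put $u^+=\max\{u,0\}$ and $w=v-2^{k^*}$. The first halves lie in $[u^+,w)$, and $w-u<3\cdot2^{k^*}$. Consider a read time $r=s(n)$ with $u^+<r<w$.

- We cannot have $n<u$, because $r\le n$.
- The iteration $n$ cannot lie in the run. If it lay in the piece of level $k$, then $n-u<\sum_{j\le k}2^{j+1}<4\cdot2^k$, which gives $s_k(n)\le u^+$.
- Hence $n\ge v$. If $n$ lies in a piece of level $j$, then $5\cdot2^j>n-r>2^{k^*}$, so $j\ge k^*-2$.

Thus $r$ is an integer multiple of $2^{k^*-2}$. There are at most $12$ of these in $(u^+,w)$, which proves the claim.

*Step 3: counting mass.* Each iteration belongs to exactly $2^{k+1}$ pieces of level $k$, and to the first half of exactly $2^k$ of them. Summed over all chains, the mass before time $N$ is therefore $2\Lambda_N$, of which $\Lambda_N$ lies in first halves.

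By Step 2, the latter mass is covered by at most $13MN+O(1)$ gaps that start before $N$. The Cauchy–Schwarz inequality and Lemma 4.3 give

$$\Lambda_N^2\le\big(13MN+O(1)\big)\big(192\Lambda_N+O(1)\big).$$

Since $13\cdot192=2496$, the result follows. □

We can now state our main result.

**Theorem 4.6.** *Let $\varphi$ be a profile and let $M\ge1$ be an integer.*

1. *If $\sum_K1/\varphi(K)\le M$, then some stable $M$-state rule has cost $1344\,\varphi$.*
2. *If some stable $M$-state rule has cost $\varphi$, then $\sum_K1/\varphi(K)\le12500\,M$.*

*Proof.* Part 1 is Proposition 4.1. For part 2, Lemma 4.2 and Proposition 4.5, applied for every $R$, give

$$\sum_{k\ge0}\frac{2^k}{\varphi(5\cdot2^k)}\le2496M.$$

By monotonicity, $\sum_{K\ge5}1/\varphi(K)\le12480M$. The first four terms add at most $25/12$. □

**Corollary 4.7.**

1. *Cost $O(\varphi)$ is attainable by a stable finite-state rule if and only if $\sum_K1/\varphi(K)<\infty$, and it is then attainable by a timestamp rule. In particular, $O(K\log^{1+\eta}(K+1))$ is attainable for every $\eta>0$, while $O(K\log(K+1))$ is not.*
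2. *For a stable rule to have cost $O(K)$ uniformly over $K\le\bar K$, it is necessary and sufficient to have $\Theta(\log\bar K)$ states, that is, $\log_2\log\bar K+O(1)$ bits.*

*Proof.* Part 1 follows by multiplying $\varphi$ by a constant. For sufficiency in part 2, take $\varphi(K)=K$ for $K\le\bar K$ and $\varphi(K)=K^2$ beyond, with $M=\lceil\log\bar K\rceil+2$.

For necessity, let $R=\lfloor\log_2(\bar K/5)\rfloor$. If the cost is at most $cK$ for $K\le\bar K$, then Lemma 4.2 and Proposition 4.5 give $(R+1)/(5c)\le2496M$. □

## 5 Extending the Analysis to Total Asynchrony

With finitely many workers, $s(n)\to\infty$ (Ren et al. 2020, Lemma 3.2). If the pool of workers may grow, this property, known as *total asynchrony*, may be all that is available. In this setting memory determines whether convergence can be guaranteed at all.

**Theorem 5.1.**

1. *Let $\mathcal X=\mathbb R$ or $\mathcal X=[-1,1]$, and let $Y_0=1$. For every finite-state rule, there are $\lambda\in(0,L]$ and a schedule with $s(n)\to\infty$ such that noiseless DASGD on $f(x)=\lambda x^2/2$ does not converge to the minimizer.*
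2. *Let $M(n)\ge1$ be nondecreasing and unbounded, and let $(\gamma_j)_{j\ge1}$ be any step-size sequence. There is a rule with at most $M(n)$ possible states at time $n$ that has the following property. Whenever $s(n)\to\infty$, DASGD performs infinitely many updates, and these are exactly the updates of the delay-free method with step-sizes $(\gamma_j)$.*

*Proof of 1.* Let $q(m,n)$ and $\alpha(m,n)$ be the state and step-size at iteration $n$ under the schedule $s^m(n)=\min\{n,m\}$. Put $T(m)=\sum_n\alpha(m,n)$.

By the infinite Ramsey theorem for pairs, there is an infinite set $H$ of integers such that $q(m,n)$ is the same for all $m<n$ in $H$. Passing to an infinite subset, we may assume that $T$ is finite on all of $H$ or infinite on all of $H$.

Take increasing sequences $(m_i)_{i\ge1}$ and $(n_i)_{i\ge1}$ in $H$ with $m_{i+1}<n_i$, and put $n_0=0$. Follow $s^{m_i}$ on $[n_{i-1},n_i)$. Then $s(n)\to\infty$. Since $q(m_i,n_i)=q(m_{i+1},n_i)$, the steps on $[n_{i-1},n_i)$ are $\alpha(m_i,n)$. It remains to choose the sequences.

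*Suppose $T$ is finite on $H$.* Fix $(m_i)$, and choose $n_i$ so large that $\sum_{n\ge n_i}\alpha(m_{i+1},n)\le2^{-i}$. The total mass is at most $T(m_1)+1$. Choose $\lambda\le L$ with $\lambda(T(m_1)+1)\le\frac12$. Induction gives $X_n\in[\frac12,1]$ for all $n$.

*Suppose $T$ is infinite on $H$.* Fix $m_1\in H$, and choose $\lambda$ small enough that $X_{m_1}\ne0$. Assume that $m_i$ and $n_{i-1}$ have been chosen and that $X_{m_i}\ne0$. If we followed $s^{m_i}$ forever from time $n_{i-1}$, a fixed nonzero gradient would be applied with infinite total mass, and so $|Y_n|\to\infty$.

We may therefore choose $m_{i+1}\in H$, larger than both $m_i$ and $n_{i-1}$, with $|X_{m_{i+1}}|\ge1$. Then choose any $n_i>m_{i+1}$ in $H$. Continuing in this way gives $\limsup_n|X_n|\ge1$.

*Proof of 2.* Choose $0=N_0<N_1<\cdots$ with $M(N_j)\ge(j+1)^2$, and let $b(n)=j$ on $[N_j,N_{j+1})$. The state is a pair $(u,c)$, initially $(0,0)$. If $b(s(n))>u$, use the step-size $\gamma_{c+1}$ and move to $(b(n),c+1)$. Otherwise use the step-size $0$ and keep the state.

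At time $n$ we have $0\le c\le u\le b(n)$, so there are at most $M(n)$ possible states. An accepted gradient was read after the preceding update, so $X_{s(n)}=X_n$. Since $s(n)\to\infty$, another gradient is always eventually accepted. □

## 6 A Cluster with One Fast Worker

In iteration counts, timestamp rules lose slightly more than a logarithmic factor. In wall-clock time the loss can be polynomial. A *cluster* is a set of workers, each with a starting time and a fixed computation time. Each worker reads the new iterate immediately after delivering a gradient.

**Theorem 6.1.** *Let $K\ge16$, and consider a timestamp rule that is stable on $K$ workers and may depend on $K$. There is a cluster of at most $K$ workers, the fastest of which starts at time $0$ and has computation time $1$, with the following property. For arbitrarily large $T$, there is a noiseless convex $L$-smooth problem on $\mathbb R$, with $\Delta>0$, on which all iterates produced by time $T$ satisfy*

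$$|f'(X_n)|^2\ge\frac{\sqrt K}{2400}\cdot\frac{L\Delta}T .$$

For comparison, gradient descent on the fastest worker alone reaches $2L\Delta/\lfloor T\rfloor$.

*Proof.* Take $L=1$ and define $\beta$ by (7). For $0\le j<K$, consider the schedule in which $s(n)$ is the largest element of $\{0,j,j+K,j+2K,\dots\}$ not exceeding $n$. Apply Lemma 4.3 to these $K$ schedules and add the results. This gives

$$\sum_{m<N}\beta(m)^2\le96\sum_{m<N}\beta(m)+O(1).$$

By Cauchy–Schwarz, $\limsup_N\frac1N\sum_{m<N}\beta(m)\le96$. Pass to a sequence of $N$ along which the limits $\bar a(\tau)=\lim\frac1N\sum_{m<N}a(m+\tau,m)$ exist for all $\tau<K$. Then

$$\sum_{\tau<K}\bar a(\tau)\le96. \tag{8}$$

Let $P=\lfloor\sqrt K/2\rfloor\ge2$. By (8), some integer $D\in[P,2P)$ has $\bar a(D)\le96/P$. For integers $W\in[P^2,2P^2)$, the numbers $\tau_W=W-1+\lfloor W/D\rfloor$ are distinct and satisfy $\tau_W+1<K$. So some such $W$ has

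$$\bar a(\tau_W)+\bar a(\tau_W+1)\le192/P^2.$$

Let one fast worker deliver at times $1,2,\dots$. Let $W$ slow workers, each with computation time $W/D\ge1$, deliver in turn at the times $(j+\frac12)/D$ for $j\ge j_0$, where $j_0\ge W$. After an initial period, the fast gradients have delay $D$, and the slow gradients have delay $\tau_W$ or $\tau_W+1$.

The fast deliveries eventually occupy one residue class of iterations modulo $D+1$. Increasing $j_0$ by one shifts this class by one. After passing to a further subsequence, we can therefore choose $j_0$ so that the fast gradients have mass at most $(\bar a(D)/(D+1)+o(1))N$. Altogether,

$$t_N\le\big(288/P^2+o(1)\big)N.$$

If $T$ is the time of the $N$-th delivery, then $N=(D+1)T+O(1)\le2PT+O(1)$. Hence $t_N+\frac12\le600T/P$ for large $N$ in the subsequence. Lemma 4.2 and $P\ge\sqrt K/4$ complete the proof. □

**Remark 6.2.** *One bit removes the polynomial loss on these clusters. After the initial period, every frame of length at least $2(D+1)$ contains a complete job of the fast worker. By Lemma 3.2, rule (4) with $M=2$ and $\varphi(K)$ of order $K\log^2(K+1)$ therefore makes $\Omega(T/\log^2K)$ exact gradient steps by any large time $T$.*

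## 7 Conclusion

A stable step-size rule with $M$ states has a budget of order $M$ to divide among the possible numbers of workers, and cost $\varphi(K)$ uses $1/\varphi(K)$ of it. Timestamp rules such as (1) are the case $M=1$. They can be made far faster than (1) without knowing $K$. They cannot be optimal for every $K$, converge under total asynchrony, or always keep pace with the fastest worker.

Our lower bounds concern deterministic rules that do not inspect the gradients and are not tuned to a stopping time. They also use schedules in which several workers read the same iterate, as shared memory permits. We leave open whether they extend to randomized rules, or to rules that need to be stable only when each iterate is read once.
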